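\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main-theorem}{Main Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\V}{\mathsf{V}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PG}{\mathcal{P}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{A Short Proof that the Alternation Hierarchy is Strict\\
over Non-Trivial Fusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacheco proved that the alternation hierarchy of the modal $\mu$-calculus is
strict over non-trivial fusions of frame classes closed under isomorphic
copies and disjoint unions. Here non-trivial means either that one class
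contains a fork or a path on three worlds and a second contains an edge
between two worlds, or that each of three classes contains such an edge. We
give a short proof which covers all of these cases at once and allows frames
of any cardinality. It builds one frame in the fusion and diagonalizes by
changing only the valuation. The only result it quotes is the equivalence of
relational and game semantics.
\end{abstract}

\section{Introduction}

Formulas of the modal $\mu$-calculus are ranked by the number of alternations
between mutually dependent least and greatest fixed-points. Over the class of
all Kripke frames, each further alternation adds expressive power, by a
theorem of Bradfield \cite{bradfield-strict,bradfield-simplifying}. Arnold
\cite{arnold} gave a diagonal proof of this which works over binary trees.
Over other classes the hierarchy can collapse: Alberucci and Facchini
\cite{alberucci-facchini} showed that fixed-points can be eliminated over
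$\mathsf{S5}$ frames. Pacheco \cite{pacheco} showed that very little is needed
for strictness once several independent modalities are available.

The fusion of classes $\F_i$ of unimodal frames consists of the multimodal
frames whose $i$th relation gives a frame in $\F_i$, for each $i$. A diagram
such as $\circ\leftarrow\circ\to\circ$ is a \emph{subframe} of a class if some
frame in the class has pairwise distinct worlds related as the arrows
indicate. That frame may have any further worlds and edges.

\begin{main-theorem}[Pacheco \cite{pacheco}]
Suppose each of $\F_0$, $\F_1$, $\F_2$ is a class of unimodal frames closed
under isomorphic copies and disjoint unions. The alternation hierarchy is
strict
\begin{enumerate}
  \item over $\F_0\otimes\F_1$, if $\F_0$ has the subframe
        $\circ\leftarrow\circ\to\circ$ and $\F_1$ has the subframe
        $\circ\to\circ$;
  \item over $\F_0\otimes\F_1$, if $\F_0$ has the subframe
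        $\circ\to\circ\to\circ$ and $\F_1$ has the subframe $\circ\to\circ$;
  \item over $\F_0\otimes\F_1\otimes\F_2$, if all three classes have the
        subframe $\circ\to\circ$.
\end{enumerate}
\end{main-theorem}

\begin{corollary}[\cite{pacheco}]
The hierarchy is strict over the fusion of any two logics, equal or not, among
$\mathsf{K}$, $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{KD45}$, $\mathsf{S5}$,
and $\mathsf{GL}$.
\end{corollary}

The proof in \cite{pacheco}, which builds on
\cite{bradfield-simplifying,alberucci}, turns each parity game into a model
with its own frame. Moves of the game are expressed by modalities containing
auxiliary fixed-points. A model isomorphic to the encoding of its own
evaluation game is then obtained as a limit along partial isomorphisms. The
encoding is described for finitely branching games, and Items 2 and 3 are
sketched using different modalities.

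We simplify this in two ways. First, we fix the frame before looking at any
formula. It contains a binary tree whose two successor functions are definable
without fixed-points, and the three items differ only in one row of a table.
The diagonal model is then a labelling of this tree, defined by recursion on
depth, so no isomorphisms have to be constructed. Second, we do not encode the
individual moves of the evaluation game. At each visit to the tree, Verifier
names a whole strategy, Refuter answers with another, and we record only the
outcome at the next visit. There are finitely many possible outcomes, however
large the given frames are. Since both players just name strategies, one
argument transfers a win for either of them.

The ingredients have the following sources. The diagonalization follows Arnold
\cite{arnold}, and the separating formulas are variants of the winning region
formulas of Emerson and Jutla \cite{emerson-jutla} and Walukiewicz
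\cite{walukiewicz-mso}. The three patterns which produce a binary choice are
adapted from \cite{pacheco}. Attaching fresh frames at single worlds is a
standard technique for fusions; see Kracht and Wolter \cite{kracht-wolter}.
Summarizing part of a play by its exit position and its most significant
priority is familiar from pushdown games \cite{walukiewicz-pushdown} and from
decompositions of parity games \cite{obdrzalek,bdk}. Our contribution is to
use such summaries to run the diagonal argument inside one fixed frame. We use
no earlier hierarchy theorem.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:priorities}
proves the standard bound on the priorities of an evaluation game.
Section~\ref{sec:frame} constructs the frame and the separating formulas.
Section~\ref{sec:strictness} contains the diagonal argument.

\section{Preliminaries}
\label{sec:prelim}

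\paragraph{The $\mu$-calculus}
Formulas are built from \emph{literals} $P$ and $\neg P$ and variables $X$
using $\land$, $\lor$, $\Box_i$, $\Diamond_i$, $\mu X$, and $\nu X$, where $i$
ranges over a signature $\Lambda$. They have the usual semantics on Kripke
models \cite{handbook}. A \emph{sentence} is a formula without free variables.
When comparing formulas we may read free variables as fresh propositional
symbols, so it is enough to compare sentences.

\paragraph{Fusions}
The class $\bigotimes_{i\in\Lambda}\F_i$ consists of the frames
$\tuple{W,\{R_i\}_{i\in\Lambda}}$ with $\tuple{W,R_i}\in\F_i$ for all $i$. As
usual, disjoint unions may be taken over arbitrary families. Two sentences are
\emph{equivalent over} a class of frames if they hold at the same worlds of
every model based on a frame in the class.

\paragraph{Alternation Hierarchy}
Both $\Sigma^\mu_0$ and $\Pi^\mu_0$ consist of the formulas without $\mu$ and
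$\nu$. The class $\Sigma^\mu_{n+1}$ is generated from
$\Sigma^\mu_n\cup\Pi^\mu_n$ by $\land$, $\lor$, $\Box_i$, $\Diamond_i$,
$\mu X$, and capture-free substitution of one of its members for a free
variable of another. The class $\Pi^\mu_{n+1}$ is generated in the same way
with $\nu X$ in place of $\mu X$. The negation of a sentence is obtained by
dualizing all literals and operators, which exchanges $\Sigma^\mu_n$ and
$\Pi^\mu_n$. The hierarchy is \emph{strict} over a class if, for every $n$,
some member of $\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ is equivalent over that
class to no member of $\Sigma^\mu_n\cup\Pi^\mu_n$.

\paragraph{Game Semantics}
We regard the subformulas of a sentence $\varphi$ as nodes of its syntax tree,
and call those of the form $\mu X.\psi$ or $\nu X.\psi$ \emph{binders}. The
evaluation game $\G(M,w\models\varphi)$ is played by Verifier $\V$ and Refuter
$\R$. Its positions are pairs $\tuple{\psi,v}$ of a subformula and a world,
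and it starts at $\tuple{\varphi,w}$.

Verifier chooses a disjunct at $\lor$ and an $R_i$-successor at $\Diamond_i$.
Refuter chooses likewise at $\land$ and $\Box_i$. A player who has no
successor to choose loses. From a binder the play passes to its body. From a
variable it passes to the binder of that variable, which is thereby
\emph{regenerated}. At a literal the play ends, and $\V$ wins iff the literal
is true at the current world. In an infinite play, one of the binders
regenerated infinitely often contains all the others, and $\V$ wins iff it is
a $\nu$-binder.

Strategies may depend on the whole history of the play. A player \emph{wins} a
game if they have a winning strategy. We quote the following textbook fact,
which holds for arbitrary Kripke models \cite{handbook,venema}.

\begin{proposition}
\label{prop:adequacy}
If $M,w\models\varphi$, then $\V$ wins $\G(M,w\models\varphi)$. Otherwise $\R$
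wins it.
\end{proposition}

\paragraph{Parity games}
Let $T=\{l,r\}^*$ be the binary tree, with root $\varepsilon$, and write $|s|$
for the length of $s\in T$. Put $L_n=\{\lor,\land,\top,\bot,0,\dots,n\}$. A
labelling $\lambda:T\to L_n$ defines a game $\PG(\lambda)$ in which a token
starts at $\varepsilon$. When the token is at $s$:
\begin{itemize}
  \item if $\lambda(s)$ is $\lor$ or $\land$, then $\V$ or $\R$, respectively,
        moves it to $sl$ or $sr$, and $s$ has priority $0$;
  \item if $\lambda(s)$ is a number $k$, then it moves to $sl$, and $s$ has
        priority $k$;
  \item if $\lambda(s)$ is $\top$ or $\bot$, then $\V$ or $\R$, respectively,
        wins.
\end{itemize}
Infinite plays are decided by the \emph{parity condition}: $\V$ wins iff the
greatest priority seen infinitely often is even.

\section{Priorities for evaluation games}
\label{sec:priorities}

The following lemma is well known. We include its proof for completeness.

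\begin{lemma}
\label{lem:priorities}
The subformulas of a sentence $\varphi\in\Sigma^\mu_n\cup\Pi^\mu_n$ can be
given priorities in $\{0,\dots,n\}$ so that, in every evaluation game for
$\varphi$, infinite plays are decided by the parity condition.
\end{lemma}

\begin{proof}
Say that a binder $\beta$ \emph{depends on} a binder $\alpha$ if $\alpha$
binds a variable occurrence which is free in $\beta$. We first show, by
induction on $n$, that the binders of any formula in
$\Sigma^\mu_n\cup\Pi^\mu_n$ admit a numbering $\Omega$ with values in
$\{0,\dots,n\}$ which is odd on $\mu$-binders, is even on $\nu$-binders, and
satisfies $\Omega(\beta)\le\Omega(\alpha)$ whenever $\beta$ depends on
$\alpha$.

For $n=0$ there are no binders. For $\Sigma^\mu_{n+1}$, start from the
numberings for $\Sigma^\mu_n\cup\Pi^\mu_n$ and give each newly added
$\mu$-binder the odd number in $\{n,n+1\}$. No number in use is larger.
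Connectives, modalities, and capture-free substitutions create no new
dependencies. For $\Pi^\mu_{n+1}$, use the even number instead.

Give each variable occurrence in $\varphi$ the number of its binder, and all
other subformulas priority $0$. In an infinite play, let $I$ be the set of
binders regenerated infinitely often, with outermost member $\alpha$. The play
leaves any other $\beta\in I$ infinitely often, and can do so only by
regenerating a binder on which $\beta$ depends. So $\beta$ depends on a member
of $I$ strictly above it. Iterating gives $\Omega(\beta)\le\Omega(\alpha)$.
Thus the greatest priority seen infinitely often is $\Omega(\alpha)$, which is
even iff $\alpha$ is a $\nu$-binder.
\end{proof}

\section{Winning region formulas over a fixed frame}
\label{sec:frame}

Assume the hypothesis of one of the three items of the Main Theorem, and let
$\Lambda$ be $\{0,1\}$ or $\{0,1,2\}$ accordingly. For each $i\in\Lambda$, fix
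a frame $F_i\in\F_i$ witnessing the hypothesis. We assemble a frame from
isomorphic copies of the $F_i$, called \emph{$i$-blocks}.

Start with distinct worlds $s$, $a_s$, $b_s$ for all $s\in T$. Three
propositional symbols serve as \emph{markers}: $\pos$ will hold exactly on
$T$, $A$ exactly at the $a_s$, and $B$ exactly at the $b_s$. Write
$\Diamond_i^P\psi$ for $\Diamond_i(P\land\psi)$.

For each $s\in T$, add a $1$-block in which $a_s\to sl$, a $1$-block in which
$b_s\to sr$, and the blocks listed in the table. Apart from the worlds named
in its description, each block consists of fresh worlds. Define
$\blacklozenge_l\psi:=\Diamond_0^A\Diamond_1^{\pos}\psi$, and define
$\blacklozenge_r\psi$ by the table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
Item & Blocks & $\blacklozenge_r\psi$\\ \hline
1 & a $0$-block with $a_s\leftarrow s\to b_s$
  & $\Diamond_0^B\Diamond_1^{\pos}\psi$\\
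2 & a $0$-block with $s\to a_s\to b_s$
  & $\Diamond_0^A\Diamond_0^B\Diamond_1^{\pos}\psi$\\
3 & a $0$-block with $s\to a_s$, and a $2$-block with $a_s\to b_s$
  & $\Diamond_0^A\Diamond_2^B\Diamond_1^{\pos}\psi$
\end{tabular}
\end{center}
For each $i$, the $i$-blocks added so far are pairwise disjoint. Now repeat
the following step $\omega$ times: for every existing world $w$ and every $i$
such that $w$ lies in no $i$-block, attach an $i$-block consisting of $w$ and
fresh worlds.

Let $W$ be the set of all worlds obtained, and let $R_i$ be the union of the
relations of the $i$-blocks. The $i$-blocks partition $W$, so $\tuple{W,R_i}$
is a disjoint union of copies of $F_i$. Hence
$F=\tuple{W,\{R_i\}_{i\in\Lambda}}$ lies in $\bigotimes_{i\in\Lambda}\F_i$. We
need just two more properties of $F$, after which the three items need not be
distinguished.

\begin{lemma}
\label{lem:frame}
Let $s,t\in T$ and $d\in\{l,r\}$.
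\begin{itemize}
  \item[(a)] There is exactly one path from $s$ which follows the relations
        and markers prescribed by $\blacklozenge_d$, and it ends at $sd$.
  \item[(b)] If a path in $F$ leads from $s$ to $t$ and has no intermediate
        world in $T$, then $|t|\le|s|+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The construction provides such a path to $sd$. It is unique because all
$R_i$-successors of a world lie in its $i$-block, and no block has two worlds
with the same marker.

(b) For $u\in T$, say that $u$, $a_u$, $b_u$, the blocks initially added for
$u$, and their fresh worlds \emph{belong to} $u$. A block attached later at
$w$, together with its fresh worlds, belongs to the same word as $w$. Then
every world in a block belonging to $u$ either belongs to $u$ or is one of
$ul$, $ur$. Consecutive edges of the given path meet outside $T$, so their
blocks all belong to the same $u$. Therefore $s,t\in\{u,ul,ur\}$.
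\end{proof}

Given $\lambda:T\to L_n$, let $M_\lambda$ be the following model on $F$. The
markers are interpreted as above. For each $c\in L_n$, a symbol $P_c$ holds
exactly on $\lambda^{-1}(c)$. All other symbols are false everywhere. Define
\begin{align*}
\theta_n &:= P_\top
  \lor\bigl(P_\lor\land(\blacklozenge_lX_0\lor\blacklozenge_rX_0)\bigr)
  \lor\bigl(P_\land\land(\blacklozenge_lX_0\land\blacklozenge_rX_0)\bigr)
  \lor\bigvee_{k\le n}(P_k\land\blacklozenge_lX_k),\\
W_n &:= \eta_nX_n\dots\eta_1X_1.\eta_0X_0.\,\theta_n,
\end{align*}
where $\eta_k$ is $\nu$ for even $k$ and $\mu$ for odd $k$. Since $\theta_n$
has no binders, $W_n\in\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$.

\begin{proposition}
\label{prop:winning}
The games $\G(M_\lambda,\varepsilon\models W_n)$ and $\PG(\lambda)$ have the
same winner.
\end{proposition}

\begin{proof}
If $\V$ moves to a conjunction $P\land\psi$ where $P$ is false, then $\R$ wins
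by choosing $P$. If $\R$ chooses a true $P$, then $\R$ loses. So we may
disregard such moves. At $\tuple{\theta_n,s}$ with $s\in T$, Verifier then
wins if $\lambda(s)=\top$, loses if $\lambda(s)=\bot$, and otherwise must take
the disjunct beginning with $P_{\lambda(s)}$. By Lemma~\ref{lem:frame}(a), the
play from $\tuple{\blacklozenge_dX_k,s}$ is forced to $\tuple{X_k,sd}$, and
from there to $\tuple{\theta_n,sd}$.

What remains is $\PG(\lambda)$. Indeed, the direction taken at $s$ is
determined in the same way in both games, and the binder regenerated is that
of $X_k$, where $k$ is the priority of $s$. The outermost binder regenerated
infinitely often is the one with greatest index, and it is a $\nu$-binder iff
this index is even.
\end{proof}

\section{Strictness}
\label{sec:strictness}

Fix a sentence $\varphi\in\Sigma^\mu_n\cup\Pi^\mu_n$, with priorities as in
Lemma~\ref{lem:priorities}. We construct a labelling $\lambda$ such that
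$\PG(\lambda)$ simulates $\G(M_\lambda,\varepsilon\models\varphi)$.

Call a position $\tuple{\psi,s}$ with $s\in T$ a \emph{checkpoint} of
\emph{height} $|s|$. It is a \emph{literal checkpoint} if $\psi$ is a literal.
Because the frame is fixed, the evaluation game depends on $\lambda$ in only
one respect: who wins at the literal checkpoints. We can therefore speak of
its moves and strategies before choosing $\lambda$.

\paragraph{Rounds}
Let $p$ be a non-literal checkpoint, and let $\sigma$ and $\tau$ be strategies
for $\V$ and $\R$ in the game starting at $p$. Their \emph{round} is the play
they produce, cut off at the first checkpoint reached after at least one move,
if there is one. Its \emph{outcome} $o(p,\sigma,\tau)$ is the following formal
term:
\begin{itemize}
  \item $k(q)$, if the round is cut off at $q$ and $k$ is the greatest
        priority of its positions other than the last;
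  \item $\top$ or $\bot$, if the round is never cut off and is thus a complete
        play, according as $\V$ or $\R$ wins it.
\end{itemize}
Outcomes do not depend on $\lambda$. By Lemma~\ref{lem:frame}(b), the height
of $q$ exceeds that of $p$ by at most one. In particular, only finitely many
outcomes are possible from $p$. Put
\[
  E(p):=\bigvee_\sigma\,\bigwedge_\tau\, o(p,\sigma,\tau),
\]
with repetitions deleted. That is, $E(p)$ has one disjunct for each of the
finitely many non-empty sets $S_\sigma=\{o(p,\sigma,\tau)\mid\tau\}$, namely
the conjunction of the members of that set. We bracket $E(p)$ in any way, so
that it is a finite term with binary symbols $\lor,\land$ and unary symbols
$0,\dots,n$.

\paragraph{The labelling}
We address the nodes of a term by words in $T$, placing the argument of a
unary symbol to the left. Start with the term $0(p_0)$, where
$p_0=\tuple{\varphi,\varepsilon}$. In each of $\omega$ steps, replace every
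non-literal checkpoint $p$ in the current term by $E(p)$. Checkpoints occur in
$E(p)$ only strictly below the root, so each address is rewritten at most
once. The result is a possibly infinite term whose leaves are $\top$, $\bot$,
or literal checkpoints. Moreover:
\begin{equation}
\label{eq:lag}
\text{if a checkpoint $\tuple{\psi,s}$ is ever written at address $t$, then
$|s|<|t|$.}
\tag{$*$}
\end{equation}
This holds for $p_0$, which is written at $l$. It is preserved because a
replacement increases heights by at most one and lengths of addresses by at
least one.

Define $\lambda(t)$ by recursion on $|t|$. If the term has a symbol of $L_n$
at $t$, let $\lambda(t)$ be that symbol. If it has a literal checkpoint
$\tuple{\psi,s}$ at $t$, then $\lambda(s)$ is already defined by
\eqref{eq:lag}, and this settles the truth value of $\psi$ at $s$ in
$M_\lambda$. Let $\lambda(t)$ be that value, $\top$ or $\bot$. If $t$ is not
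an address of the term, let $\lambda(t)=\bot$.

\begin{lemma}
\label{lem:diagonal}
For this $\lambda$, the winner of $\G(M_\lambda,\varepsilon\models\varphi)$
also wins $\PG(\lambda)$.
\end{lemma}

\begin{proof}
Let $Z\in\{\V,\R\}$ have a winning strategy $\zeta$ in the evaluation game.
While playing $\PG(\lambda)$, player $Z$ builds, round by round, a play $h$ of
the evaluation game which follows $\zeta$. Between rounds, the token is at an
address where the last position $p$ of $h$ was written. This holds after the
first move, with $h=p_0$.

If $p$ is a literal checkpoint, then $h$ is a complete play, won by $Z$. By
the definition of $\lambda$, the label under the token declares $Z$ the
winner.

Otherwise the token is at the root of a copy of $E(p)$. Let $\zeta_h$ be the
strategy from $p$ which continues $\zeta$ after $h$. If $Z=\V$, then $Z$ moves
to the disjunct given by $\sigma=\zeta_h$, and the opponent picks a conjunct.
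If $Z=\R$, the opponent picks a disjunct, given by some $\sigma$, and $Z$
moves to its conjunct $o(p,\sigma,\zeta_h)$. In both cases the token reaches
the outcome of a round which follows $\zeta_h$. Extend $h$ by such a round. If
the outcome is $\top$ or $\bot$, then $h$ is now a complete play following
$\zeta$. So $Z$ wins $h$, hence also its final round, and the outcome is in
favour of $Z$. If the outcome is $k(q)$, the token passes through priority $k$
to an address where $q$ was written, and we repeat.

If this never stops, then $h$ becomes an infinite play won by $Z$, divided
into finite rounds. The token sees the greatest priority of each round in
turn, and otherwise only priority $0$. The greatest priority seen infinitely
often is therefore the same in both plays. By Lemma~\ref{lem:priorities}, $Z$
wins the play of $\PG(\lambda)$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
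Let $\chi\in\Sigma^\mu_n\cup\Pi^\mu_n$ be a sentence, and construct $\lambda$
for its negation $\varphi\in\Sigma^\mu_n\cup\Pi^\mu_n$. By
Proposition~\ref{prop:adequacy}, Lemma~\ref{lem:diagonal}, and
Proposition~\ref{prop:winning},
\[
  M_\lambda,\varepsilon\not\models\chi
  \iff M_\lambda,\varepsilon\models\varphi
  \iff \V\text{ wins }\PG(\lambda)
  \iff M_\lambda,\varepsilon\models W_n.
\]
So $W_n\in\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ is not equivalent to $\chi$, even
over the single frame $F$ of the fusion.
\end{proof}

\begin{proof}[Proof of the Corollary]
The class of all frames of a normal modal logic is closed under isomorphic
copies and disjoint unions. The universal relation on three worlds gives a
frame for each of the first five logics, and the fork
$\circ\leftarrow\circ\to\circ$ with no further edges is a frame for
$\mathsf{GL}$. Hence Item 1 applies.
\end{proof}

\end{document}
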